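# Optimization with Markovian Noise under a Spectral Gap: A Tight Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth stochastic optimization when gradients are evaluated along a single trajectory of a Markov chain. The best existing complexity bounds scale with the worst-case mixing time $t_{\rm mix}$, which can be far larger than the relaxation time $\tau$ and is often infinite. Estimating a fixed expectation requires only a bound on $\tau$. We determine how far the same holds for optimization. In sufficiently large dimension $d$, the number of steps needed to find an $\epsilon$-stationary point is, up to one logarithmic factor,
$$\frac{L\Delta}{\epsilon^2}\left(\frac{\tau\sigma^2}{\epsilon^2}+\min\Big\{t_{\rm mix},\ \frac{\tau\sigma\sqrt d}{\epsilon}\Big\}\right),$$
where $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the variance. A spectral gap alone therefore suffices, but it permits no dimension-free guarantee. Our algorithm allows the transition kernel to depend on the iterate, even discontinuously. Our lower bound holds for all randomized algorithms, even on a fixed reversible chain started from stationarity. The factor $\sqrt d$ is also necessary for strongly convex objectives with condition number three.

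## 1 Introduction

Gradients sampled along a Markov chain arise in reinforcement learning, decentralized learning by random walks, time series, and the training of energy-based models. The usual analysis assumes that the chain approaches stationarity from every starting state within $t_{\rm mix}$ steps. It then obtains the complexity of independent sampling multiplied by $t_{\rm mix}$ [1–4].

This assumption is restrictive. A Gaussian autoregression has infinite mixing time, and for many samplers the available estimate is a spectral gap. When the task is to average a fixed function from a stationary start, the gap is enough [5, 6].

Optimization is different because the function being averaged is chosen using earlier samples. The iterate carries information about the current state. Conditioned on the iterate, the chain may lie in a set of tiny stationary probability, which a chain with a spectral gap can take long to leave. This raises the question of whether the relaxation time can replace the mixing time in stochastic optimization. We know of no earlier answer in the standard bounded-variance model, and we settle the question with matching upper and lower bounds.

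### 1.1 Main Contributions

Write
$$N=\frac{\tau\sigma^2}{\epsilon^2}+\min\Big\{t_{\rm mix},\ \frac{\tau\sigma\sqrt d}{\epsilon}\Big\}.$$

Our first contribution is an algorithm that finds an $\epsilon$-stationary point in $\widetilde O(NL\Delta/\epsilon^2)$ steps. The previous rate is $\widetilde O(t_{\rm mix}L\Delta\sigma^2/\epsilon^4)$ [4]. Up to logarithms, ours is never worse. It removes $t_{\rm mix}$ from the $\epsilon^{-4}$ term and remains finite when $t_{\rm mix}=\infty$. It extends, with one additional term, to chains controlled by the iterate.

Our second contribution is a lower bound of $\Omega(NL\Delta/\epsilon^2)$ for every algorithm. It matches the upper bound jointly in $\tau$, $t_{\rm mix}$, $d$, $\sigma$, $L$, $\Delta$ and $\epsilon$, once $d$ is polynomially large. For well-conditioned strongly convex objectives, we show that the complexity is $\widetilde\Theta(N)$ as soon as $d$ is polylogarithmic.

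### 1.2 Related Literature on Optimization with Markovian Noise

(i) *Fixed chains.* Duchi et al. [1] obtain rates and lower bounds for convex problems in terms of the mixing time. The closest works to ours are Dorfman and Levy [2], Even [3] and Beznosikov et al. [4], which obtain linear dependence on $t_{\rm mix}$ for nonconvex problems. The known optimality of that dependence is a worst-case statement for a given $t_{\rm mix}$. It does not determine the complexity when $\tau\ll t_{\rm mix}$.

(ii) *Controlled chains.* When the kernel depends on the iterate, existing analyses use regular solutions of the Poisson equation [7] or simultaneous drift conditions [8]. We need regularity only of the stationary distributions.

(iii) *Adaptive data analysis.* Limiting leaked information by adding noise is a standard idea [9, 10], and correlated data are considered in [11]. Paying only for the information revealed about a random state also underlies randomness recycling [12, 13]. Our lower bound adapts the correlation test used in fingerprinting [14, 15]. It also uses the sequentially hidden directions of [16] and, as in [17], rare oracle replies that restore unbiasedness.

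## 2 Optimization with Markovian Noise: Formulation

**Learner's interaction.** The objective is $F:\mathbb R^d\to\mathbb R$. Each $\theta\in\mathbb R^d$ determines a Markov kernel $P_\theta$ on a standard Borel space, with invariant distribution $\pi_\theta$. All objects are jointly measurable.

At step $t\ge1$, the learner chooses $\theta_t$ using past replies and its own randomness. The chain moves to $X_t\sim P_{\theta_t}(X_{t-1},\cdot)$, and the learner receives $H(\theta_t,X_t)\in\mathbb R^d$. The learner sees only these replies and cannot restart or copy the chain. Its goal is to output $\hat\theta$ with $\|\nabla F(\hat\theta)\|\le\epsilon$. The chain is *exogenous* if $P_\theta$ and $\pi_\theta$ do not depend on $\theta$.

**Time scales of the chain.** Let $\Pi_\theta f=\pi_\theta(f)$. We say that the relaxation time is at most $\tau\in\mathbb N$, and the mixing time at most $t_{\rm mix}\in\mathbb N$, if respectively
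$$\sup_\theta\|P_\theta^\tau-\Pi_\theta\|_{L^2(\pi_\theta)}\le\tfrac12,\qquad \sup_{\theta,x}d_{\rm TV}\big(P_\theta^{t_{\rm mix}}(x,\cdot),\pi_\theta\big)\le\tfrac14. \tag{1}$$
After $j\tau$ or $jt_{\rm mix}$ steps, the corresponding quantity is at most $2^{-j}$. For reversible kernels, $\tau$ is of the order of the inverse absolute spectral gap. Interpolation between $L^1$ and $L^\infty$ shows that $\tau=4t_{\rm mix}$ is always valid. There is no converse bound.

## 3 Algorithm

The algorithm limits how much each update reveals about the state, then waits for the chain to forget it.

An average over $B$ steps has error about $\sigma\sqrt{\tau/B}$. We can add Gaussian noise of size $\epsilon/\sqrt d$ per coordinate without harming descent. The masked average then reveals about $\tau\sigma^2d/(B\epsilon^2)$ nats. A spectral gap erases one nat every $O(\tau)$ steps. Sampling and waiting take equally long when $B\approx\tau\sigma\sqrt d/\epsilon$.

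For a failure probability $\delta$, set
$$K=\lfloor 8L\Delta/\epsilon^2\rfloor+1,\quad \delta_0=\frac{\delta}{5K},\quad \lambda=\log\frac1{\delta_0},\quad J=\lceil3\lambda\rceil,$$
$$\nu=\frac{\epsilon}{8(\sqrt d+\sqrt{2\lambda})},\qquad \rho=96\sigma\sqrt{\tau/B}.$$
The block length $B$ and waiting time $W$ are as follows, with $L_\pi$ from Assumption 4.

- If $t_{\rm mix}\le\tau\sigma\sqrt d/\epsilon$, take $B=\lceil10^6\tau\sigma^2/\epsilon^2\rceil$ and $W=t_{\rm mix}\lceil2\lambda\rceil$.
- Otherwise, take $B=\lceil10^6\tau\sigma^2/\epsilon^2+\tau\sigma\sqrt d/\epsilon\rceil$ and $W=\tau\lceil2(\rho^2/\nu^2+2\lambda+L_\pi\epsilon/L)\rceil$.

**Algorithm 1 (Mask-and-Wait Gradient Descent).** Start from $\theta^0=0$. For $k=0,\dots,K-1$:

1. **Sample.** Hold $\theta^k$ fixed. For $j=1,\dots,J$, discard $4\tau$ replies and let $g_j$ be the average of the next $B$.
2. **Select.** Let $\hat g$ be a $g_j$ minimizing the radius of the smallest ball around it that contains more than $J/2$ of the averages.
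3. **Mask.** Set $Y_k=\hat g+Z_k$, with an independent $Z_k\sim\mathcal N(0,\nu^2I)$.
4. **Update.** If $\|Y_k\|\le3\epsilon/4$, return $\theta^k$. Otherwise set $\theta^{k+1}=\theta^k-\frac{\epsilon}{2L}Y_k/\|Y_k\|$.
5. **Wait.** Query $\theta^{k+1}$ for $W$ steps and discard the replies.

If no round returns, output $\theta^K$. Step 2 is the median-of-means rule of Nemirovski and Yudin; see [18].

## 4 Convergence Analysis

The first two assumptions describe the usual bounded-variance model.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Bounded Variance).** For every $\theta$, if $X\sim\pi_\theta$, then $\mathbb EH(\theta,X)=\nabla F(\theta)$ and $\mathbb E\|H(\theta,X)-\nabla F(\theta)\|^2\le\sigma^2$.

The replies need not be bounded or continuous in $\theta$.

**Assumption 3 (Spectral Gap).** The bounds (1) hold with $\tau<\infty$ and $t_{\rm mix}\in\mathbb N\cup\{\infty\}$.

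The value $t_{\rm mix}=\infty$ means that nothing is assumed about mixing.

**Assumption 4 (Stationary Distributions).** $X_0\sim\pi_0$, and $\pi_\theta\le e^{L_\pi\|\theta-\theta'\|}\pi_{\theta'}$ for all $\theta,\theta'$.

A stationary exogenous chain satisfies this with $L_\pi=0$. The inequality also holds for Gibbs distributions whose energy is uniformly Lipschitz in $\theta$.

### 4.1 Algorithm Complexity

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and $\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-stationary point. It uses at most*
$$C\,\frac{L\Delta}{\epsilon^2}\Big(N+\frac{\tau L_\pi\epsilon}{L}\Big)\log\frac{L\Delta}{\epsilon^2\delta}$$
*steps. If $L_\pi=0$ and $F$ is $(L/3)$-strongly convex, a variant uses at most $CN\log^2(L\Delta/(\epsilon^2\delta))$ steps.*

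### 4.2 Lower Bounds

In both theorems below, $8\le\tau\le t_{\rm mix}\le\infty$ and $\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. An *instance* satisfies Assumptions 1–4 with an exogenous reversible chain.

**Theorem 2.** *Let $d\ge C\log^2(\tau\sigma/\epsilon)$. For every randomized algorithm using at most $cN$ steps, there is an instance with an $(L/3)$-strongly convex objective on which $\mathbb P(\|\nabla F(\hat\theta)\|>\epsilon)>1/3$.*

**Theorem 3.** *Let $d\ge(L\Delta\sigma\epsilon^{-3}\log\tau)^C$. For every randomized algorithm using at most $cNL\Delta/\epsilon^2$ steps, there is an instance on which $\mathbb P(\|\nabla F(\hat\theta)\|>\epsilon)>1/3$.*

There are thus three regimes. The mixing time is irrelevant below $\tau\sigma^2/\epsilon^2$. Above that level it is paid once per gradient step. Beyond $\tau\sigma\sqrt d/\epsilon$ it becomes irrelevant again, and the dimension takes its place.

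**Remark 1.** The hard chain walks on a tree whose vertices carry Gaussian noise vectors. A query that approximates a hidden direction must correlate with the noise along the walker's recent path. The oracle tests all connected sets of at most $m$ vertices around the walker for this correlation, and withholds information if it finds one. There are $e^{O(m)}$ such sets. For a fixed query, each triggers the test with probability $e^{-\Omega(\sigma^2d/(\epsilon^2m))}$. The test therefore has negligible stationary probability up to $m\approx\sigma\sqrt d/\epsilon$.

Repeating this cost $L\Delta/\epsilon^2$ times requires a new hard function. In the construction of [16], a learner can hide its correlations behind a long random vector and still see the next direction. Our function reveals each direction only in a ball whose radius is comparable to one gradient step.

**Remark 2.** Theorem 2 remains true if the oracle must be smooth in mean square, meaning $\mathbb E_\pi\|H(\theta,X)-H(\theta',X)\|^2\le CL^2\|\theta-\theta'\|^2$. We show this in Appendix B.2.

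## 5 Conclusion & Discussions

We characterized the complexity of smooth optimization with Markovian noise in terms of both time scales of the chain. The relaxation time governs the statistical cost. Adaptivity adds a separate cost, which is the smaller of the mixing time and $\tau\sigma\sqrt d/\epsilon$ per gradient step.

Some limitations remain. The bounds differ by logarithmic factors, Theorem 3 needs polynomially large dimension, and the algorithm uses the problem parameters. We do not prove that the $L_\pi$ term is necessary. The hard oracles are not $O(L)$-Lipschitz in $\theta$ at every state, and the complexity under that stronger assumption is left open.

# Appendix

## A Notations and Auxiliary Lemmas

We use three standard Gaussian facts. If $Z\sim\mathcal N(0,I_d)$, then $\mathbb P(\|Z\|>\sqrt d+t)\le e^{-t^2/2}$. Also, $\|Z\|/\sqrt d\in[0.95,1.05]$ except with probability $2e^{-cd}$. The singular values of a standard Gaussian $d\times K$ matrix lie within $\sqrt K+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.

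**The hard chain.** Let $\Gamma$ be the free group on two generators, with identity $o$. Joining $v$ to $vg$, for each of the four generators and inverses $g$, makes $\Gamma$ a 4-regular tree. A state is a labelling $x=(x_v)_{v\in\Gamma}$. Under $\pi$ the labels are i.i.d., with a law specified later. Put $(T_gx)_v=x_{gv}$. In one step the chain

- *refreshes* to an independent draw from $\pi$, with probability $2/t_{\rm mix}$;
- *moves* to $T_gx$ for a uniform $g$, with probability $6/\tau$;
- stays put otherwise.

Equivalently, a walker $v_t$ travels on a forest of independently labelled trees, and each refresh sends it to a new tree. The state $X_t$ is the labelling seen from $v_t$. The path $(v_t)$ is independent of the labels.

**Lemma 1.** *This chain is reversible with respect to $\pi$ and satisfies (1).*

Fix a noise level $a\ge32$ and define
$$n=\lfloor a^2/400\rfloor,\qquad m=\lfloor a\sqrt d/32\rfloor,\qquad N_a=\tau a^2+\min\{t_{\rm mix},\tau a\sqrt d\}.$$
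A set of vertices is *admissible* if it has at most $n$ elements, or if it is connected and has at most $m$ elements.

**Lemma 2.** *The times $1,\dots,T$ can be split into consecutive intervals, called epochs, that depend only on the path. The vertices visited in each epoch form an admissible set, and the expected number of epochs is at most $1+CT/N_a$.*

**The hard function.** Fix the following functions on $\mathbb R$.

- $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,1/64]$ and to $0$ on $[1/16,\infty)$.
- $\phi(0)=0$ and $\phi'(t)=\min\{\max\{2t,0\},1\}$.
- $\psi\ge0$ is smooth and supported in $(-1/2,1/2)$, and $|t|+\psi'(t)\ge c_0$ for all $t$, where $c_0\in(0,1/8]$. A small multiple of any such bump with positive derivative at zero has this property.

For $s\in\mathbb R^K$ and $0\le i<K$, let $y^i(s)$ be the projection of $s$ onto the box $\{1\}^i\times[-1,1]^{K-i}$. With $R=C_1\sqrt K$ for a large absolute constant $C_1$, define
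$$q_i(r,s)=r-\|s\|^2+\|s-y^i(s)\|^2,$$
$$f(r,s)=\frac r2-\chi\Big(\frac r{64R^2}\Big)\Big[\sum_{j=1}^K\phi(s_j)+\sum_{i=0}^{K-1}\chi\big(q_i(r,s)\big)\psi(s_{i+1})\Big].$$
Given orthonormal $e_1,\dots,e_K\in\mathbb R^d$, set $F(\theta)=f(r,s)$ with $r=\|\theta\|^2$ and $s_j=\langle\theta,e_j\rangle$. Then
$$\nabla F(\theta)=\alpha(r,s)\theta+\sum_j\gamma_j(r,s)e_j,\qquad \alpha=2\partial_rf,\quad\gamma_j=\partial_{s_j}f.$$

**Lemma 3.** *The following hold.*

1. *$\nabla F$ is $C$-Lipschitz, $F(0)-\inf F\le CK$, and $\nabla F(\theta)=\theta$ when $\|\theta\|\ge2R$.*
2. *If $s_K\le1/2$ or $\|\theta\|\ge R$, then $\|\nabla F(\theta)\|\ge c_0$.*
3. *At every $\theta$, $|\gamma_j|\le C$. For fixed $r$, the functions $\alpha$ and $\gamma_j$ are $CK^{3/2}$-Lipschitz in $s\in\mathbb R^K$.*
4. *Let $0\le i<K$, and suppose $\theta$ satisfies $|s_j|\le t\le1/(8\sqrt K)$ for all $j>i$. Then $|\gamma_j|\le Ct$ for $j>i+1$. The same bound holds for $j=i+1$ unless $\|\theta-\sum_{l\le i}e_l\|\le3/8$.*

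## B Proof of Main Results

The theorems rest on intermediate propositions, which we prove in Appendix C. The first two concern one round of Algorithm 1 at a fixed $\theta$, started from a state with law $\pi_\theta$.

**Proposition 1 (Gradient Estimation).** *With probability at least $1-\delta_0$, $\|\hat g-\nabla F(\theta)\|\le\rho$.*

**Proposition 2 (Recovery of the Chain).** *Let $Y$ be the masked estimate. Let the next iterate $\theta'(Y)$ satisfy $L_\pi\|\theta'(Y)-\theta\|\le L_\pi\epsilon/L$, and let $X'$ be the state after waiting. The law of $(Y,X')$ is within total variation $3\delta_0$ of $\mathbb P(Y\in dy)\,\pi_{\theta'(y)}(dx)$.*

For the lower bounds, let the labels include independent vectors $\xi_v\sim\mathcal N(0,I/d)$. Define the test statistic and the *gate*
$$M(z,\xi)=\max_{\substack{A\ni o\ \text{connected}\\|A|\le m}}\ \sum_{v\in A}\langle z,\xi_v\rangle,\qquad G(z;u,\xi)=\mathbf 1\{\|z-u\|\le\tfrac12,\ M(z,\xi)<\tfrac a4\}.$$

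**Proposition 3 (The Gate).**

*(a) Fix $u,z$ with $\|u\|\le3/2$ and $\|z-u\|\le1/2$. Then $\pi(M(z,\xi)\ge a/5)\le e^{-2m}$. In particular, $\pi(G=1)\ge1-e^{-2m}$.*

*(b) Let $u\sim\mathcal N(0,I/d)$ be independent of $\xi$, and fix an admissible set $A$. Let $z$ be a function of $(u+a\xi_v)_{v\in A}$ and of randomness independent of $(u,\xi)$. Except with probability $Ce^{-c\sqrt d}$, the gate at $z$ is zero for the labelling seen from every $v\in A$.*

### B.1 Proof of Theorem 1

If the algorithm returns early, continue it with a frozen iterate. Consider also a reference run, in which the state is redrawn from $\pi_{\theta^k}$ at the start of each round.

Compare the two laws of $(Y_0,\dots,Y_{k-1},\text{state at the start of round }k)$. Applying one round of the true dynamics to both laws does not increase their distance. By Proposition 2, applied conditionally on $Y_0,\dots,Y_{k-1}$ in the reference run, the next redraw adds at most $3\delta_0$. The final distance is thus at most $3K\delta_0$.

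In the reference run, each round has $\|\hat g-\nabla F(\theta^k)\|\le\rho\le\epsilon/8$ and $\|Z_k\|\le\epsilon/8$, except with probability $2\delta_0$. Hence, with probability at least $1-5K\delta_0=1-\delta$, the true run satisfies
$$\|Y_k-\nabla F(\theta^k)\|\le\epsilon/4\quad\text{for all }k<K. \tag{2}$$

On this event, any point returned in step 4 is $\epsilon$-stationary. In a round that does not return, $\langle\nabla F(\theta^k),Y_k/\|Y_k\|\rangle\ge\epsilon/2$. By smoothness, $F$ then decreases by at least $\epsilon^2/(4L)-\epsilon^2/(8L)=\epsilon^2/(8L)$. This cannot happen $K$ times.

A round takes $J(B+4\tau)+W$ steps. In the second parameter choice,
$$\frac{\rho^2}{\nu^2}\le\frac{C\tau\sigma^2(d+\lambda)}{B\epsilon^2}\le C\Big(\frac{\sigma\sqrt d}{\epsilon}+\lambda\Big).$$
In both choices a round therefore takes at most $C\lambda(N+\tau L_\pi\epsilon/L)$ steps, which proves the first claim.

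For the strongly convex variant, use $\theta^{k+1}=\theta^k-Y_k/L$ and output $\theta^K$. Since $L_\pi=0$, the proof of (2) is unchanged. With $\theta^\star$ the minimizer,
$$\|\theta^{k+1}-\theta^\star\|\le\tfrac23\|\theta^k-\theta^\star\|+\frac\epsilon{4L}.$$
Thus $\|\nabla F(\theta^K)\|\le(2/3)^K\sqrt{6L\Delta}+3\epsilon/4$. It suffices to take $K=\lceil C\log(2L\Delta/\epsilon^2)\rceil$. ∎

### B.2 Proof of Theorem 2

**Scaling.** Suppose $(F,H)$ has smoothness $\ell$, gap $\Delta'$ and noise level $\sigma'$. The objective $(\ell h^2/L)F(L\theta/(\ell h))$ with oracle $hH(L\theta/(\ell h),x)$ has smoothness $L$, gap $\ell h^2\Delta'/L$ and noise level $h\sigma'$. Gradient norms are multiplied by $h$, and the condition number is unchanged.

We take $h=C\epsilon$ and $a=c\sigma/\epsilon$, so that $N_a\ge cN$. It suffices to force a constant gradient norm after $T\le cN_a$ steps, with $\ell,\Delta'\le C$ and $\sigma'\le Ca$.

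**Construction.** Let $\Psi(y)=\kappa\chi(\|y\|^2)y_1$, where $\kappa\in(0,1/8]$ is small enough that $\|\nabla^2\Psi\|\le1/2$. For $\|u\|\le3/2$ and $\zeta\in\{\pm1\}$, define
$$F(\theta)=\tfrac12\|\theta-u\|^2-\zeta\Psi(\theta-u),$$
$$H(\theta,\xi)=\theta-(u+a\xi_o)-\zeta\nabla\Psi(\theta-u)\frac{G(\theta;u,\xi)}{\pi(G(\theta;u,\cdot))}.$$
The last term is zero when $\|\theta-u\|>1/4$.

The objective is $\frac12$-strongly convex and $\frac32$-smooth, with gap at most $4$. Its minimizer is $u+\zeta\kappa(1,0,\dots,0)$. By Proposition 3(a), the denominator is at least $1/2$. So $H$ is unbiased with variance at most $Ca^2$.

**Hardness.** Draw $u\sim\mathcal N(0,I/d)$ and an independent uniform $\zeta$. By Lemma 2, there is only one epoch with probability at least $0.99$. Condition on such a path.

Run the algorithm against the simplified oracle $\theta-(u+a\xi_o)$. Each query in this run satisfies the hypothesis of Proposition 3(b). The condition on $d$ makes $CTe^{-c\sqrt d}$ small. So with probability at least $0.98$, we have $\|u\|\le3/2$ and every query has gate zero. In that case the true run coincides with the simplified run, by induction on $t$.

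The output of the simplified run is independent of $\zeta$. With probability at least $1/2$, it is at distance at least $\kappa$ from the minimizer, and so has gradient norm at least $\kappa/2$. The true run therefore fails, with $\|u\|\le3/2$, with probability at least $0.47$. Averaging gives a fixed pair $(u,\zeta)$ with this property. ∎

**Proof of Remark 2.** Replace $G$ by $\widetilde G=\min\{1,(5-20M(\theta,\xi)/a)_+\}$. On $\|\theta-u\|\le1/4$, this vanishes whenever $G$ does and has mean at least $1/2$. The argument above therefore applies.

The $\theta$-derivative of $\widetilde G$ is bounded by $(20/a)\max_A\|\sum_{v\in A}\xi_v\|\,\mathbf 1\{M\ge a/5\}$. The maximum ranges over at most $16^m$ sets (see C.3), so Gaussian concentration bounds its $L^4$ norm by $Cm$. By Proposition 3(a), the derivative has $L^2$ norm at most $Cme^{-m/2}\le C$. Hence $\theta\mapsto H(\theta,\cdot)$ is $C$-Lipschitz into $L^2(\pi)$. ∎

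### B.3 Proof of Theorem 3

Use the same scaling, with $K=\lfloor cL\Delta/\epsilon^2\rfloor\ge2$. It suffices to force gradient norm $c_0$ after $T\le cKN_a$ steps. We write $\lesssim$ for inequalities up to a factor $(Ka)^C$. By hypothesis, $d$ exceeds a sufficiently large power of $Ka\log\tau$.

**Construction.** Draw independent $u_1,\dots,u_K\sim\mathcal N(0,I/d)$. Let $e_1,\dots,e_K$ be the columns of the polar factor of $[u_1\cdots u_K]$. With probability at least $0.99$,
$$\max_j\|u_j-e_j\|\le d^{-2/5}. \tag{3}$$
Take $F$ from Lemma 3, and put $\eta=d^{-1/3}$ and $p=d^{-3/5}$. Each label consists of independent vectors $\xi_v^1,\dots,\xi_v^K\sim\mathcal N(0,I/d)$ and an independent flag $\beta_v\sim{\rm Bernoulli}(p)$.

For $\|\theta\|\ge2R$, the oracle returns $\theta$. Otherwise, let $r=\|\theta\|^2$ and define
$$\tilde u_j=u_j+a\xi_o^j,\qquad \hat s_j=\langle\theta,\tilde u_j\rangle\mathbf 1\{|\langle\theta,\tilde u_j\rangle|>\eta\},\qquad G_j=G\Big(\theta-\sum_{l<j}u_l;\,u_j,\xi^j\Big).$$
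Let $i$ be the largest index with $\hat s_i\ne0$, or $0$ if there is none, and put $G_0=1$. Set
$$\hat\gamma_j=\gamma_j(r,\hat s)\ \ (j\le i),\qquad \hat\gamma_{i+1}=G_i\,\gamma_{i+1}(r,\hat s),\qquad\hat\gamma_j=0\ \ (j>i+1).$$
Omitting terms with index $0$ or $K+1$, the oracle is
$$H^0=\alpha(r,\hat s)\theta+\sum_{j<i}\hat\gamma_ju_j+\hat\gamma_i\tilde u_i+\hat\gamma_{i+1}\tilde u_{i+1},\qquad H=H^0+\frac{\beta_o}p\big(\nabla F(\theta)-\pi(H^0)\big).$$

**Proposition 4 (Validity of the Oracle).** *Under (3), $H$ is unbiased and has variance at most $Ca^2$.*

**Hardness.** By Lemma 2 and Markov's inequality, there are at most $K-1$ epochs with probability at least $0.99$. Condition on such a path, and let $A_k$ be the set of vertices visited in epoch $k$.

Define a simplified oracle as follows. For $\|\theta\|\ge2R$ it returns $\theta$. Otherwise, during epoch $k$, it evaluates $H^0$ after setting $G_k=0$ and $\hat s_j=0$ for all $j>k$. By inspection, all its replies up to the end of epoch $k$ are functions of the algorithm's randomness and
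$$(u_j,\xi^j)_{j<k},\qquad (u_k+a\xi^k_v)_{v\in A_k}. \tag{4}$$

Let $\theta_t$ denote the queries in the simplified run. The following events all hold with probability at least $0.97$.

1. *For every $t$ in epoch $k$ with $\|\theta_t\|<2R$ and every $j>k$, we have $|\langle\theta_t,u_j+a\xi^j_{v_t}\rangle|\le\eta$.* By (4), this inner product is conditionally a centered Gaussian with variance at most $8R^2a^2/d$. Each failure has probability at most $\exp(-d^{1/4})$, and there are at most $TK$ pairs $(t,j)$.
2. *For every $t$ in epoch $k$, the true value of $G_k$ at $(\theta_t,X_t)$ is zero.* By (4), Proposition 3(b) applies with $z=\theta_t-\sum_{l<k}u_l$, $u=u_k$ and $A=A_k$. The total failure probability is at most $CTe^{-c\sqrt d}$.
3. *Every visited vertex has flag zero.* This fails with probability at most $pK\max\{n,m\}\lesssim d^{-1/10}$.

On these events, the true and simplified oracles agree on every query of the simplified run. The two runs therefore coincide.

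By (4), the simplified output $\hat\theta$ is independent of $u_K$. So with probability at least $0.99$, either $\|\hat\theta\|\ge R$ or $|\langle\hat\theta,u_K\rangle|\le1/4$. Under (3), this gives $\|\hat\theta\|\ge R$ or $\langle\hat\theta,e_K\rangle\le1/2$, and Lemma 3(2) yields $\|\nabla F(\hat\theta)\|\ge c_0$.

Altogether, with probability at least $0.9$, (3) holds and the true run fails. Averaging gives fixed vectors $u_1,\dots,u_K$ with this property. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

Drop $\theta$ from the notation. By (1), centered replies $t$ steps apart have expected inner product at most $2^{-\lfloor t/\tau\rfloor}\sigma^2$. Summing gives $\mathbb E\|g_j-\nabla F\|^2\le4\tau\sigma^2/B$. Call a block *bad* if $\|g_j-\nabla F\|>\rho/3$. By Chebyshev's inequality, this has probability at most $1/256$.

We amplify this as in the analysis of expander walks [12]. For a block of $B$ steps started at $x$, let $Qh(x)=\mathbb E_x[\mathbf 1_{\rm bad}\,h(X_B)]$. In $L^2(\pi)$ we have $\|Q\|\le1$, and Cauchy–Schwarz gives $\|\Pi Q\|\le1/16$. Therefore
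$$\|P^{4\tau}Q\|\le\|\Pi Q\|+\|P^{4\tau}-\Pi\|\le1/8.$$
The probability that $l$ specified blocks are all bad is $\langle1,S_1\cdots S_J1\rangle_\pi$, where $l$ factors equal $P^{4\tau}Q$ and the others equal $P^{4\tau+B}$. This is at most $8^{-l}$. So at least half of the blocks are bad with probability at most $2^J8^{-J/2}\le\delta_0$.

Otherwise, every good average has radius at most $2\rho/3$ in step 2. The ball selected in that step contains a good average, so $\|\hat g-\nabla F\|\le\rho$. ∎

### C.2 Proof of Proposition 2

If $W=t_{\rm mix}\lceil2\lambda\rceil$, the claim follows directly from (1). Consider the other choice.

Let $X\sim\pi_\theta$ be the state at the end of sampling. Put $D=\hat g-\nabla F(\theta)$, $\mu=\mathcal N(\nabla F(\theta),\nu^2I)$ and $\Lambda=\rho^2/\nu^2+\lambda$. Given the trajectory, the log-density of $Y$ with respect to $\mu$, evaluated at $Y$, is
$$\frac{\|D\|^2}{2\nu^2}+\frac{\langle Z,D\rangle}{\nu^2}.$$
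If $\|D\|\le\rho$, then except with probability $\delta_0$ this is at most $\rho^2/(2\nu^2)+\sqrt{2\lambda}\,\rho/\nu\le\Lambda$.

Let $\mathcal E$ be the event that the log-density is at most $\Lambda$. Proposition 1 gives $\mathbb P(\mathcal E^c)\le2\delta_0$. Integrating over $Y$ first and then using Assumption 4,
$$\mathbb P(Y\in dy,\,X\in dx,\,\mathcal E)\le e^\Lambda\mu(dy)\pi_\theta(dx)\le e^{\Lambda+L_\pi\epsilon/L}\mu(dy)\pi_{\theta'(y)}(dx).$$
Let $h(y,x)\le e^{\Lambda+L_\pi\epsilon/L}$ be the density of the left side with respect to $\mu(dy)\pi_{\theta'(y)}(dx)$.

Waiting applies the adjoint of $P_{\theta'(y)}^W$ to $h(y,\cdot)$. The result differs from its mean by at most $2^{-W/\tau}e^{\Lambda+L_\pi\epsilon/L}\le\delta_0$ in $L^2(\pi_{\theta'(y)})$, and hence in $L^1$. Integrating over $\mu$, the measures
$$\mathbb P(Y\in dy,X'\in dx,\mathcal E)\quad\text{and}\quad\mathbb P(Y\in dy,\mathcal E)\,\pi_{\theta'(y)}(dx)$$
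differ by at most $\delta_0$ on every set. The complement of $\mathcal E$ adds a nonnegative measure of mass at most $2\delta_0$ to each. ∎

### C.3 Proof of Proposition 3

(a) A connected set of size $k$ containing $o$ is traced by a walk of length $2(k-1)$. So there are at most $16^m$ sets in the definition of $M$. Since $\|z\|\le2$, each sum is a centered Gaussian with variance at most $4m/d$. Using $a^2d\ge1024m^2$,
$$\pi(M\ge a/5)\le16^m\exp\Big(-\frac{a^2d}{200m}\Big)\le e^{-2m}.$$

(b) Let $w=\sum_{v\in A}\xi_v-au$. For each $v\in A$, the covariance of $w$ with $u+a\xi_v$ is $(a-a)I/d=0$. These vectors are jointly Gaussian, so $w$ is independent of $z$. Its covariance is $(|A|+a^2)I/d$, and $|A|+a^2\le3a^2\sqrt d$. Hence
$$\mathbb P\big(\|z\|\le2,\ \langle z,w\rangle<-a/10\big)\le e^{-c\sqrt d}.$$
Exclude this event. Also assume $\|u\|\in[0.95,1.05]$ and $\|\sum_{v\in A}\xi_v\|\le2\sqrt{|A|}$, which fails with probability at most $Ce^{-cd}$.

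If $\|z-u\|>1/2$, the gate is zero. Otherwise $\|z\|\le2$ and $\langle z,u\rangle\ge\|u\|(\|u\|-1/2)\ge0.4$, so
$$\sum_{v\in A}\langle z,\xi_v\rangle=a\langle z,u\rangle+\langle z,w\rangle\ge0.3a.$$
If $|A|\le n$, the left side is at most $4\sqrt n\le0.2a$, a contradiction. Thus $A$ is connected with $|A|\le m$. Seen from any of its vertices, $A$ witnesses $M\ge a/4$, and the gate is zero. ∎

### C.4 Proof of Proposition 4

Unbiasedness holds by definition. Fix $\|\theta\|<2R$ and write $H^0=S+aV$, where
$$S=\alpha(r,\hat s)\theta+\sum_j\hat\gamma_ju_j,\qquad V=\hat\gamma_i\xi_o^i+\hat\gamma_{i+1}\xi_o^{i+1}.$$

We have $|\hat s_j-s_j|\le\eta+2Rd^{-2/5}+a|\langle\theta,\xi_o^j\rangle|$, so $\|\hat s-s\|_{L^4}\lesssim\eta$. Lemma 3(3) then gives
$$\big\|\max_j|\hat\gamma_j|\big\|_{L^4}\le C,\qquad\|S-\nabla F(\theta)\|_{L^4}\lesssim1. \tag{5}$$

Let $\mathcal G$ be the event that, for all $j$, we have $|\langle\theta,\tilde u_j\rangle-s_j|\le\eta$, and $G_j=1$ whenever $\|\theta-\sum_{l\le j}u_l\|\le1/2$. By the Gaussian tail bound and Proposition 3(a), $\pi(\mathcal G^c)\le\exp(-d^{1/4})$.

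On $\mathcal G$ we have $|\hat s_j-s_j|\le2\eta$ for all $j$, and so $|s_j|\le2\eta$ for $j>i$. We claim that $|\hat\gamma_j-\gamma_j(r,s)|\lesssim\eta$ for every $j$.

- For $j\le i$, and for $j=i+1$ with $G_i=1$, this follows from Lemma 3(3).
- For $j>i+1$, it follows from Lemma 3(4).
- For $j=i+1$ with $G_i=0$, the event $\mathcal G$ and (3) give $\|\theta-\sum_{l\le i}e_l\|>1/2-Kd^{-2/5}>3/8$. Lemma 3(4) applies again.

Together with (3) and the Lipschitz bound on $\alpha$, this gives $\|S-\nabla F(\theta)\|\lesssim\eta$ on $\mathcal G$. Using (5) and Cauchy–Schwarz on $\mathcal G^c$, we obtain $\|S-\nabla F(\theta)\|_{L^2}\lesssim\eta$.

Since $d\ge K$, we have $\|\max_j\|\xi_o^j\|\|_{L^4}\le C$, and (5) gives $\|V\|_{L^2}\le C$. For any scalar $h\in L^2(\pi)$, testing against unit vectors shows that $\|\pi(h\,\xi_o^j)\|\le\|h\|_{L^2}/\sqrt d$. Summing over $j$ gives $\|\pi(V)\|\lesssim d^{-1/2}$.

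Thus $b=\|\nabla F(\theta)-\pi(H^0)\|\lesssim\eta$, and $b/\sqrt p\lesssim d^{-1/30}$. By the condition on $d$,
$$\|H-\nabla F(\theta)\|_{L^2}\le\|S-\nabla F(\theta)\|_{L^2}+a\|V\|_{L^2}+b/\sqrt p\le Ca.\qquad∎$$

## D Proof of Lemmas

### D.1 Proof of Lemma 1

Each $T_g$ preserves $\pi$ and has inverse $T_{g^{-1}}$, so the chain is reversible. The probability of no refresh in $t_{\rm mix}$ steps is at most $e^{-2}<1/4$, which gives the mixing bound.

The spectral gap of the shift is classical [20], and we include the argument. Let $Uh=\frac14\sum_gh\circ T_g$. A centered $h\in L^2(\pi)$ has an orthogonal Hoeffding decomposition $h=\sum_Ah_A$ over nonempty finite sets $A\subset\Gamma$. Composition with $T_g$ maps the component indexed by $A$ isometrically to the one indexed by $gA$. Hence
$$\|(Uh)_A\|\le\tfrac14\sum_g\|h_{g^{-1}A}\|.$$
The stabilizer of a nonempty finite set is finite, and so trivial, because $\Gamma$ is torsion-free. The graph joining $A$ to $gA$ is therefore a disjoint union of 4-regular trees. Simple random walk on that tree has $\ell^2$ operator norm $\sqrt3/2$ [19], so $\|Uh\|\le(\sqrt3/2)\|h\|$.

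It follows that $\|P-\Pi\|\le1-(6/\tau)(1-\sqrt3/2)\le1-0.8/\tau$. The $\tau$-th power of this bound is at most $e^{-0.8}<1/2$. ∎

### D.2 Proof of Lemma 2

Consider two rules. The first starts a new epoch at every $n$-th jump, counting both moves and refreshes. Each epoch then visits at most $n$ vertices, and the expected number of new epochs is at most $8T/(\tau n)$.

The second starts a new epoch at every refresh and at every $m$-th move. Each epoch then visits a connected set of at most $m$ vertices, and the expected number of new epochs is at most $2T/t_{\rm mix}+6T/(\tau m)$.

The smaller of these two bounds is at most $CT/N_a$. ∎

### D.3 Proof of Lemma 3

As a function of $\theta$, $q_i$ is the squared distance to a convex box. Its gradient $2z_i$, where $z_i=\theta-\sum_jy^i_j(s)e_j$, is 2-Lipschitz.

Let $h_i=\chi(q_i)\psi(s_{i+1})$. On its support, $\|z_i\|\le1/4$, $|s_{i+1}|\le1/2$, and $s_j\ge3/4$ for $j\le i$. The supports of the $h_i$ are therefore disjoint. So $\sum_ih_i$ is bounded and has a bounded, $C$-Lipschitz gradient.

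*Part 1.* Let $\Phi$ denote the bracket in the definition of $f$. Then $0\le\Phi\le\sqrt K\|\theta\|+C$ and $\|\nabla\Phi\|\le\sqrt K+C$, and $\nabla\Phi$ is $C$-Lipschitz. The radial cutoff vanishes for $\|\theta\|\ge2R$, and its first and second derivatives are $O(1/R)$ and $O(1/R^2)$. The product rule gives smoothness. Moreover, $F(0)\le0$ and $F(\theta)\ge\|\theta\|^2/2-\sqrt K\|\theta\|-C\ge-CK$.

*Part 2.* The same estimates give $\|\nabla F(\theta)-\theta\|\le C\sqrt K$, with $C$ independent of $C_1\ge1$. For large $C_1$, this settles the case $\|\theta\|\ge R$.

Suppose $\|\theta\|<R$, and let $i+1$ be the first index with $s_{i+1}\le1/2$. Only $h_i$ can contribute to the gradient, so
$$\nabla F=\theta-\sum_j\phi'(s_j)e_j-2\chi'(q_i)\psi(s_{i+1})z_i-\chi(q_i)\psi'(s_{i+1})e_{i+1}.$$
We take the inner product with $z_i$. For every $j$,
$$(s_j-\phi'(s_j))(s_j-y_j^i)\ge(s_j-y_j^i)^2.$$
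Indeed, for $j\le i$ or $s_j>1$, both factors equal $s_j-1$. For $j>i$ with $|s_j|\le1$, both sides vanish. For $s_j<-1$, the inequality reads $s_j(s_j+1)\ge(s_j+1)^2$.

The third term of $\nabla F$ contributes nonnegatively, since $\chi'\le0\le\psi$. The fourth contributes zero, since $\psi'(s_{i+1})\ne0$ implies $y^i_{i+1}=s_{i+1}$. Hence $\langle\nabla F,z_i\rangle\ge\|z_i\|^2$, which suffices if $\|z_i\|\ge1/8$. Otherwise $\chi(q_i)=1$ and $\chi'(q_i)=0$, and
$$\langle\nabla F,e_{i+1}\rangle=-|s_{i+1}|-\psi'(s_{i+1})\le-c_0.$$

*Part 3.* Since $\nabla_sq_l=-2y^l(s)$,
$$\gamma_j=-\chi\Big(\frac r{64R^2}\Big)\Big[\phi'(s_j)+\chi(q_{j-1})\psi'(s_j)-2\sum_l\chi'(q_l)\psi(s_{l+1})y_j^l\Big]. \tag{6}$$
At any $\theta$, at most one summand in $l$ is nonzero, so $|\gamma_j|\le C$. For fixed $r$, each $q_l$ is $2\sqrt K$-Lipschitz in $s$. Thus (6) is a sum of $K+2$ terms, each $C\sqrt K$-Lipschitz. The same count applies to
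$$\alpha=1-\frac{\chi'(r/64R^2)}{32R^2}\Phi-2\chi\Big(\frac r{64R^2}\Big)\sum_l\chi'(q_l)\psi(s_{l+1}).$$

*Part 4.* For $l>i$ we have $q_l\ge(1-t)^2>1/16$, so $\chi(q_l)=\chi'(q_l)=0$. For $l\le i<j$ we have $|y_j^l|\le t$ and $|\phi'(s_j)|\le2t$. For $j>i$, all terms in (6) therefore total at most $Ct$, apart from $\chi(q_i)\psi'(s_{i+1})$ when $j=i+1$. If that term is nonzero, then
$$\Big\|\theta-\sum_{l\le i}e_l\Big\|\le\|z_i\|+t\sqrt K\le\tfrac38.\qquad∎$$
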